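# The Price of Local Order Dispatch for Urban Crowd Sensing under Bursty Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ride-hailing fleets that also collect urban data are dispatched from local observations, because centralized control does not scale. We determine how much of the revenue–sensing Pareto frontier this can cost. In our model, $N$ vehicles move between zones, empty moves are free, sensing utility is concave, and orders expire after one slot. Demand has a known distribution and consists of independent bursts of at most $k$ orders, each of which may be arbitrarily correlated across the city. With $\kappa=\min\{N,k\}$, we prove that the worst-case factor between the centralized and the local frontier is $(\tfrac12+o(1))\ln\kappa/\ln\ln\kappa$ as $\kappa\to\infty$, uniformly over horizons and networks. The same expression is the worst-case revenue gap of the natural fluid relaxation. A polynomial-time local policy attains this factor up to a multiple $4+o(1)$. Without empty moves, the factor is $\Omega(N/\ln N)$ even for independent orders.**

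***Index Terms*—urban crowd sensing, order dispatch, decentralized control, common noise**

## I. Introduction

A platform that operates for-hire vehicles (FHVs) can earn fares and sense a city with the same fleet. Sun et al. [1] ask for a dispatch mechanism that delivers any desired trade-off between the two. Since joint actions are too numerous to search, their mechanism lets each FHV act on an observation of its own grid. Their convergence analysis, however, concerns a tabular function of the global state. It leaves open whether any local policy comes close to the frontier that a centralized platform could reach.

The obstacle is that *orders move the vehicles*. When an event ends, passengers in many zones travel to the same places. Each zone may make a sensible choice, and the fleet still ends up in a crowd that later demand cannot employ. Demand is therefore a common noise in the transitions, and its effect can compound through the day. Guarantees for agents with decoupled dynamics [3], [4] do not cover this effect.

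We show that the loss has a sharp bound that does not involve the length of the day. Our results assume known demand made of independent bursts, one-slot orders, concave sensing utility and, except in the last item, free empty moves.

- We determine the price of locality, including its leading constant: it is $(\frac12+o(1))\ln\kappa/\ln\ln\kappa$, where $\kappa$ is the smaller of the fleet size and the burst size. For bounded bursts it is bounded.
- We give a local policy that attains this bound, and a polynomial-time version that loses a further factor $4+o(1)$. The main tool is a crowding lemma for Markov chains that occasionally follow a common noise.
- We show that the lower bound survives if all zones learn the entire past, and that the fluid relaxation has the same worst-case gap against centralized dispatch.
- We prove that forbidding empty moves raises the price to $\Omega(N/\ln N)$.

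## II. Preliminaries

### A. System Overview

There are $N$ FHVs and time slots $t=1,\dots,T$. At the start of slot $t$, FHV $i$ has a state $s_{i,t}$ in a finite set $\mathcal S_t$, and these sets are disjoint. A state may record a location and the remainder of a trip. An FHV in state $s$ makes a *move* $a$ from a finite set $\mathcal A(s)$. It then traverses a set of grids determined by $(s,a)$ and enters state $s'$ with probability $P(s'|s,a)$. Initial states are independent, and so are the transitions given the moves.

Each $\mathcal S_t$ is partitioned into *zones*. Slot $t$ has a finite catalogue of potential orders. An order $j$ has a price $p_j\ge0$ and belongs to one zone. It can be served from a specified subset of that zone's states, and serving it from $s$ requires the move $a(s,j)$. In a slot, each FHV serves at most one order and each order is served at most once.

The catalogue is partitioned into *sources*. At the start of its slot, source $c$ releases a random *burst* $O_c$ of at most $k$ of its orders. The law of a burst is arbitrary, and a burst may span many zones. We write $\xi_t$ for all bursts of slot $t$, and put $\kappa=\min\{N,k\}$.

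### B. Problem Description

We use the two objectives of [1].

**Definition 1 (GMV and SSU).** *The expected gross merchandise volume $J_o$ is the expected total price of served orders. The expected system sensing utility is $J_s=\mathbb E\sum_{g,t}\alpha_{g,t}f(N_{g,t})$, where $\alpha_{g,t}\ge0$ and $N_{g,t}$ FHVs traverse grid $g$ in slot $t$.*

Discount factors can be absorbed into prices and weights. Unless stated otherwise, we assume the following.

- **(A1)** All laws are known. Bursts are independent of one another, within and across slots, and of the FHVs' randomness. Orders expire at the end of their slot.
- **(A2)** Every move may also be made without an order, at no charge.
- **(A3)** $f$ is nondecreasing and concave with $f(0)=0$, for example $\ln(1+x)$.

With one source per slot, (A1) allows any joint law of that slot's orders, and still $\kappa\le N$. The model differs from [1], where orders may wait and an FHV either serves or remains idle. Theorem 4 shows that (A2) cannot be dropped.

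## III. Formulation

We compare three classes of randomized policies, none of which sees the future.

- **Centralized**: decisions may use the whole past and all current orders.
- **Local**: decisions in a zone use only its current FHVs, their states, its current orders, and random bits, which may be shared.
- **Delayed-sharing**: a zone also knows the whole past, including the current states of all FHVs. Only the current orders of other zones are hidden.

**Definition 2 (Price of Locality).** *$\Gamma(N,k)$ is the infimum of the numbers $\Gamma$ with the following property. In every instance with at most $N$ FHVs and burst size at most $k$, every centralized policy $\pi$ has a local counterpart $\pi'$ with $\Gamma J_o^{\pi'}\ge J_o^\pi$ and $\Gamma J_s^{\pi'}\ge J_s^\pi$.*

This covers the whole Pareto frontier, and hence every linear preference.

**Theorem 1.** *Under (A1)–(A3), as $\kappa=\min\{N,k\}\to\infty$,*
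$$\Gamma(N,k)=\Big(\frac12+o(1)\Big)\frac{\ln\kappa}{\ln\ln\kappa}.$$
*The same holds with delayed-sharing policies in place of local ones. Moreover, $\Gamma(N,k)\le4(\kappa+3)+\frac e{e-1}$ for all $N,k\ge1$.*

Theorem 1 follows from Lemma 1 and Theorems 2 and 3 below. All proofs are in the appendix.

## IV. Solution Method

### A. Method Overview

We first summarize a centralized policy by a fluid plan. Each FHV then follows the plan's transition law exactly, but lets a real order determine its move only with a small probability $\theta$. Otherwise it draws its move privately, which keeps the fleet dispersed.

The constant $\frac12$ has the following intuition. The part of an FHV's history that can cause crowding carries about $\ln\kappa$ units of log-likelihood. One followed order does harm only if it carries about $2\ln(1/\theta)$ units. One factor $1/\theta$ arises because other FHVs rarely follow the same burst. The other arises because an order tolerates about $1/\theta$ candidates who rarely claim it. So $\theta\approx2\ln\ln\kappa/\ln\kappa$ should be affordable.

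### B. Fluid Plan

A *view* $(c,z,O)$ is the event that the part of $O_c$ in zone $z$ equals $O$. An *offer* $\omega=(c,z,O,j)$ is a view of probability $\mu_\omega>0$ together with an order $j\in O$. It is *present* when its view occurs. We write $p_\omega=p_j$ and $a(s,\omega)=a(s,j)$.

A *plan* consists of nonnegative numbers $\lambda_s$, $x_{sa}$ and $y_{s\omega}$, where $y_{s\omega}=0$ unless $s$ can serve the order of $\omega$. On $\mathcal S_1$, $\lambda_s$ is the expected initial number of FHVs in $s$. The constraints are

$$\sum_a x_{sa}=\lambda_s,\qquad \lambda_{s'}=\sum_{s,a}x_{sa}P(s'|s,a)\quad(s'\notin\mathcal S_1),\tag{1}$$
$$\sum_s y_{s\omega}\le1,\qquad \sum_{\omega\text{ of a given view}}y_{s\omega}\le\lambda_s,\tag{2}$$
$$\sum_{\omega:\,a(s,\omega)=a}\mu_\omega y_{s\omega}\le x_{sa}.\tag{3}$$

Let $\bar f$ interpolate $f$ linearly between integers, and let $x_{g,t}$ sum $x_{sa}$ over the slot-$t$ pairs that traverse $g$. The *values* of the plan are
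$$R=\sum_{s,\omega}\mu_\omega p_\omega y_{s\omega},\qquad U=\sum_{g,t}\alpha_{g,t}\bar f(x_{g,t}).$$

**Lemma 1.** *Every centralized policy has a plan with $R=J_o$ and $U\ge J_s$.*

Fix a plan, discard the states with $\lambda_s=0$, and put
$$u_{s\omega}=\frac{y_{s\omega}}{\lambda_s}\le1,\qquad\bar\pi(a|s)=\frac{x_{sa}}{\lambda_s},\qquad\bar P(s'|s)=\sum_a\bar\pi(a|s)P(s'|s,a).$$

### C. Dispatch Algorithm

The parameters are $\theta>0$, $\beta\in(0,1]$ and $\Lambda>0$. We require $\hat\theta:=\theta/\beta\le1/8$ and $\hat\theta\Lambda\le1$. Let $\mathcal F_t$ contain everything that precedes the demand of slot $t$, including the states $s_{i,t}$. Let $n_s$ count the FHVs in state $s$.

For each offer of slot $t$, present or not, define
$$L_\omega=\sum_iu_{s_{i,t}\omega},\qquad\rho_{s\omega}=\frac{\mathbb E[n_s\mathbf 1\{L_\omega\le\Lambda\}]}{\lambda_s}.$$
The *load* $L_\omega$ is known within the zone. The numbers $\rho_{s\omega}$ depend only on the rules of earlier slots, so they are defined recursively and fixed offline.

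**Algorithm 1 (FHV $i$ in state $s$, slot $t$).**

1. Set $v_{i\omega}=\theta u_{s\omega}\mathbf 1\{L_\omega\le\Lambda\}/\max\{\rho_{s\omega},\beta\}$.
2. Independently for each source, *nominate* at most one of its present offers, choosing $\omega$ with probability $v_{i\omega}$.
3. If there is a nomination, *claim* the first one in a fixed ordering of the sources, and make its move. The zone gives each claimed order to one claimant. The other claimants make their moves empty.
4. Otherwise, draw an empty move $a$ with probability proportional to $\bar\pi(a|s)-q_i(a)$.

Here $q_i(a)$ is the probability, given $\mathcal F_t$, of a claim with move $a$. With $\bar v_{ic}=\sum_{\omega\text{ of }c}\mu_\omega v_{i\omega}$, constraint (3) gives
$$q_i(a)=\sum_{\omega:\,a(s,\omega)=a}\mu_\omega v_{i\omega}\prod_{c'<c(\omega)}(1-\bar v_{ic'})\le\sum_{\omega:\,a(s,\omega)=a}\mu_\omega v_{i\omega}\le\hat\theta\,\bar\pi(a|s).\tag{4}$$
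Thus step 4 is well defined, and $\sum_c\bar v_{ic}\le\hat\theta$. By (2), the probabilities for one source in step 2 sum to at most $\hat\theta$. When $\beta=1$, the table $\rho$ is not needed.

### D. Crowding Analysis

The first property of Algorithm 1 is that errors in the marginals never arise.

**Lemma 2.** *(a) Given $\mathcal F_t$, the state $s_{i,t+1}$ has law $\bar P(\cdot|s_{i,t})$, and hence $\mathbb En_s=\lambda_s$. Given $\mathcal F_t$ and $\xi_t$, the nominations, moves and next states are independent across FHVs.*

*(b) $\mathbb P(i\text{ claims},\,s_{i,t+1}=s'\mid\mathcal F_t)\le\hat\theta\bar P(s'|s_{i,t})$.*

*(c) $\sum_i\mathbb P(s_{i,t}=s,\,i\text{ claims in slot }t,\,s_{i,t+1}=s')\le\theta\lambda_s\bar P(s'|s)$.*

The FHVs are still dependent. The next lemma bounds this dependence for any horizon.

**Lemma 3.** *If each $Y_i$ is a function of the state path of FHV $i$, then $\operatorname{Var}(\sum_iY_i)\le(\kappa+1)\sum_i\operatorname{Var}Y_i$.*

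This alone gives a factor linear in $\kappa$. The logarithmic factor comes from our main technical result.

**Lemma 4 (Crowding).** *Fix $\eta\in(0,1)$ and $\beta\in(0,1]$. For large $\kappa$, set*
$$b=\ln\ln\kappa,\qquad\theta=\frac{2\eta b}{\ln\kappa},\qquad\Lambda=\frac{\ln\kappa}{b^2}.$$
*Take a slot $n$ and functions $0\le h'\le h\le1$ on $\mathcal S_n$. Put $\bar h=\sum_s\lambda_sh(s)$, $\bar h'=\sum_s\lambda_sh'(s)$ and $L=\sum_ih(s_{i,n})$. If $\bar h\le1$, then*
$$\mathbb E\Big[\sum_ih'(s_{i,n})\,\mathbf 1\{L>\Lambda\}\Big]\le\eta\bar h'+o(1)\bar h,$$
*where the $o(1)$ term depends only on $\kappa$, $\eta$ and $\beta$.*

### E. Performance Guarantee

At the start of the day, one shared coin selects Algorithm 1 with probability $\nu$. Otherwise, every FHV independently follows $\bar\pi$ for the day. The source [1] likewise allows mixing over whole episodes.

**Theorem 2.** *Assume (A1)–(A3). For every plan and every $\nu\in[0,1]$, this local policy achieves*
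$$J_o\ge\nu rR,\qquad J_s\ge(1-\nu)(1-1/e)U,$$
*where suitable parameters give each of the following:*

*(i) $r=(2-o(1))\ln\ln\kappa/\ln\kappa$;*

*(ii) $r=(\frac12-o(1))\ln\ln\kappa/\ln\kappa$, with $\beta=1$;*

*(iii) $r=1/(4(\kappa+3))$ for every $\kappa\ge1$, with $\beta=1$.*

Choosing $\nu r=(1-\nu)(1-1/e)$ gives $\Gamma(N,k)\le\frac1r+\frac e{e-1}$, which proves the upper bounds of Theorem 1.

## V. Lower Bounds and Discussion

### A. Optimality

**Theorem 3.** *As $\kappa\to\infty$, there are instances satisfying (A1)–(A3), with at most $\kappa$ FHVs and burst size at most $\kappa$, in which the optimal centralized GMV is at least $(\frac12-o(1))\ln\kappa/\ln\ln\kappa$ times that of every delayed-sharing policy. In other such instances, the largest plan value $R$ exceeds the optimal centralized GMV by this factor.*

Together with Theorem 2(i), the second statement identifies the worst-case revenue gap of the fluid relaxation.

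**Theorem 4.** *Replace (A2) by the rule that an FHV serving no order stays in its grid. There are instances with $N$ FHVs and $k=1$ in which the optimal centralized GMV is $\Omega(N/\ln N)$ times that of every delayed-sharing policy.*

### B. Discussion of Usage

Suppose the outcomes of each source are listed explicitly. Maximizing $w_1R+w_2U$ for a preference $\mathbf w$ is then a linear program of polynomial size. So is maximizing $U$ subject to a floor on $R$. Versions (ii) and (iii) therefore run in polynomial time. We make no efficiency claim for the table $\rho$ in version (i).

The expected number of moves of each kind equals that of the plan. Expected mileage therefore matches the benchmark, but we do not approximate revenue net of driving costs. The results concern worst-case networks, and the $o(1)$ terms decay slowly. For small bursts, (iii) is the useful bound.

## VI. Related Work

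Sun et al. [1] supply the objectives and the question. Value decomposition [1], [2] makes local greedy actions consistent with a learned joint value, and [6] studies the error of such decompositions. For submodular team rewards and decoupled dynamics, Chen et al. [3] obtain a $\frac12$-approximation with local policies, and [4] extends this to trajectory rewards under a curvature condition. Agents there do not react to a shared random input. Fujii [5] determines the cost of acting on private types in one-shot submodular problems: the retained fraction is $1-1/e$ for independent types and $\Theta(1/\sqrt n)$ for correlated types of $n$ players. Theorem 4 iterates a random-graph example used there. Our loss has a different origin, since zones never compete for a current order and interact only through where they send FHVs.

For moving fleets, fluid policies are asymptotically optimal in large markets [7], [10]. Steady-state approximation guarantees appear in [8], [9], and the ratio in [8] depends on the number of locations relative to the fleet. Brown and Zhang [11] treat shared signals in an asymptotic regime with many subproblems. Constant factors are known for online matching with resources that return unchanged after use [12], and against the optimal online policy for resources used once [13]. We know of no earlier horizon-free and network-free characterization for moving vehicles under correlated demand.

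Several tools are borrowed. Dividing by a precomputed availability follows [12], [14]. The Efron–Stein and Pinsker inequalities are in [15]. Our change of measure is a size-biasing in the style of [16]. The principle that noise reduces information in proportion to its strength appears in [17]. The bound $1-1/e$ for sensing is the standard independent-rounding argument.

## VII. Conclusion

Under (A1)–(A3), local dispatch loses a factor $(\frac12+o(1))\ln\kappa/\ln\ln\kappa$ of the revenue–sensing frontier in the worst case, however long the day and however large the city. Sharing the past does not improve this factor, while forbidding empty moves makes it nearly linear in the fleet size. Waiting orders and unknown demand laws remain open.

# Appendix

## VIII. Proofs of Lemmas 1 and 2

For Lemma 1, let $\lambda_s$ and $x_{sa}$ be the expected counts under the policy. Let $y_{s\omega}$ be the probability that the order of $\omega$ is served from $s$, given its view. Then (1), (3), the first part of (2), and $R=J_o$ are immediate. The second part of (2) holds because $n_s$ is independent of the current view. Jensen's inequality gives $J_s\le U$.

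For Lemma 2, step 4 makes the conditional law of the move exactly $\bar\pi(\cdot|s)$. A claimant's move does not depend on whether it wins the order, and all coins are private. This proves (a), and (4) gives (b). By the definition of $\rho$,
$$\mathbb E\sum_{i:\,s_{i,t}=s}v_{i\omega}=\theta y_{s\omega}\min\{1,\rho_{s\omega}/\beta\}.\tag{5}$$
Combining (5) with the first inequality of (4) and with (3) gives (c). ∎

## IX. Proof of Lemma 3

We first work in one slot, conditionally on $\mathcal F_t$. Fix numbers $\delta_{i\omega}$. Let $D_i=\delta_{i\omega}$ if $i$ claims $\omega$, and $D_i=0$ if it claims nothing. Let $I$ be a set of FHVs such that, for every $\xi_t$ and $c$, the expected number of its members nominating from $c$ is at most $w$. We claim that
$$\operatorname{Var}\Big(\mathbb E\Big[\sum_{i\in I}D_i\,\Big|\,\xi_t\Big]\Big)\le3w\sum_{i\in I}\mathbb ED_i^2.\tag{6}$$
For a single FHV we may take $w=\hat\theta$. For the fleet we may take $w=k$, since a source has at most $k$ present offers and $\sum_iv_{i\omega}\le\hat\theta\Lambda\le1$.

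Let $\Psi$ be the conditional expectation in (6). Define $D_i^c$ and $\Psi_c$ by ignoring nominations from $c$. Since $\Psi_c$ does not depend on $O_c$, the Efron–Stein inequality [15] gives $\operatorname{Var}\Psi\le\sum_c\mathbb E(\Psi-\Psi_c)^2$. We have $D_i=D_i^c$ outside the event $C_{ic}$ that $i$ claims from $c$. Cauchy–Schwarz therefore yields
$$\mathbb E(\Psi-\Psi_c)^2\le2w\sum_{i\in I}\mathbb E\big[\mathbf 1_{C_{ic}}\big(D_i^2+(D_i^c)^2\big)\big].$$
The nomination from $c$ is independent of $D_i^c$, and $D_i=D_i^c$ in its absence. Hence
$$\mathbb E[\mathbf 1_{C_{ic}}(D_i^c)^2]\le\bar v_{ic}\mathbb E(D_i^c)^2\le\frac{\bar v_{ic}}{1-\hat\theta}\mathbb ED_i^2.$$
Summing over $c$ gives (6), because $2/(1-\hat\theta)\le3$.

Next let $\phi_i$ be a mean-zero function of $s_{i,t+1}$. Put $\bar\phi_i=\mathbb E[\phi_i\mid\text{no claim}]$ and $\delta_{i\omega}=\mathbb E[\phi_i\mid\text{move }a(s_{i,t},\omega)]-\bar\phi_i$. Then $\mathbb E[\phi_i|\xi_t]=\bar\phi_i+\mathbb E[D_i|\xi_t]$. By Jensen's inequality and Lemma 2(b),
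$$\mathbb ED_i^2\le\hat\theta\,\mathbb E(\phi_i-\bar\phi_i)^2\le\hat\theta\Big(1+\frac1{1-\hat\theta}\Big)\mathbb E\phi_i^2\le\tfrac13\mathbb E\phi_i^2.$$
The $\phi_i$ are independent given $\xi_t$. The law of total variance and (6) thus give $\operatorname{Var}(\sum_i\phi_i)\le(k+1)\sum_i\mathbb E\phi_i^2$.

By Lemma 2(a), $\mathbb E[Y_i|\mathcal F_t]$ depends only on the path of FHV $i$ up to $t$. Apply the last bound to the increments of these martingales, and sum over $t$. The initial terms are independent, so we obtain the lemma with factor $k+1$. The factor $N$ holds by Cauchy–Schwarz. ∎

## X. Proof of Lemma 4

Assume $\bar h'>0$, and put $K=\ln\kappa/b^7$. As $\kappa\to\infty$, we have $K\to\infty$, while $\hat\theta$, $\hat\theta\Lambda$, $\hat\theta K$ and $\hat\theta^2K\ln\kappa$ all tend to zero. Define the martingales
$$m_{i,t}=\mathbb E[h'(s_{i,n})|\mathcal F_t],\qquad M_t=\mathbb E[L|\mathcal F_t],\qquad M_t^{-i}=\mathbb E[L-h(s_{i,n})|\mathcal F_t].$$
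By Lemma 2(a), $m_{i,t}$ is a function of $s_{i,t}$, the same for every $i$.

Choose a *tagged* FHV together with an outcome from the probability measure
$$\mathbb P^*(i,E)=\mathbb E[m_{i,n}\mathbf 1_E]/\bar h'.$$
We must show that $\bar h'\,\mathbb P^*(L>\Lambda)\le\eta\bar h'+o(1)\bar h$. Call an event *negligible* if $\bar h'$ times its $\mathbb P^*$-probability is $o(1)\bar h$. Events of $\mathbb P^*$-probability $o(1)$ are negligible.

Given $i$ and $\mathcal F_t$, the measure $\mathbb P^*$ reweights slot $t$ by $\ell_t=m_{i,t+1}/m_{i,t}$. With $\psi(x)=x\ln x-x+1$, set
$$d_t=\mathbb E[\psi(\ell_t)|\mathcal F_t]=\mathbb E^*[\ln\ell_t\mid i,\mathcal F_t]\ge0.$$
Let $\sigma$ be the first time with $m_{i,\sigma}\ge\varepsilon$, capped at $n$, where $\varepsilon\le1$. Telescoping and $m_{i,n}\le1$ give
$$\mathbb E^*\sum_{\sigma\le t<n}d_t\le\ln(1/\varepsilon).\tag{7}$$
Let $\tau=\tau_i$ be this stopping time for $\varepsilon=1/\kappa$.

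**Step 1: outside a negligible event, $M_\tau^{-i}\le b^2$.**

Initial states are independent, so $\mathbb E^*M_1^{-i}\le\bar h\le1$. Markov's inequality handles the case $\tau=1$.

Let $B_{i,t}$ be the event that $i$ claims in slot $t$ or $M_{t+1}^{-i}>bM_t$. Given $\mathcal F_t$ and no claim, $s_{i,t+1}$ is independent of the other FHVs and has law at most $\bar P(\cdot|s_{i,t})/(1-\hat\theta)$. Lemma 2(b) and Markov's inequality give
$$\mathbb P(B_{i,t},\,s_{i,t+1}=s'\mid\mathcal F_t)\le(\hat\theta+2/b)\bar P(s'|s_{i,t}).$$
Multiply by $\mathbf 1\{\tau_i=t+1\}m_{i,t+1}$, which is determined by $\mathcal F_t$ and $s'$, and sum. This shows $\mathbb P^*(\tau>1,B_{i,\tau-1})\le\hat\theta+2/b$.

It remains to exclude $M_{\tau-1}>b$. Define
$$\Delta_{i,t}=\mathbb E[\mathbf 1\{\tau_i=t+1\}m_{i,t+1}|\mathcal F_t],\qquad Y_i=\sum_{t<n}\Delta_{i,t},\qquad Y=\sum_iY_i.$$
Each $Y_i$ depends only on the path of FHV $i$, and $\mathbb EY\le\bar h'$. For $t<n$, optional stopping gives
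$$\mathbb E\Big[\sum_{t\le t'<n}\Delta_{i,t'}\,\Big|\,\mathcal F_t\Big]=\mathbf 1\{\tau_i>t\}m_{i,t}\le1/\kappa.$$
Expanding the square, $\mathbb EY_i^2\le2\mathbb EY_i/\kappa$. Lemma 3 then gives $\operatorname{Var}Y\le4\bar h$. By the maximal inequality, $E=\{\max_tM_t>b\}$ has probability at most $\bar h/b$. Therefore
$$\bar h'\,\mathbb P^*(\tau>1,M_{\tau-1}>b)\le\mathbb E[Y\mathbf 1_E]\le\bar h\,\mathbb P(E)+\sqrt{\operatorname{Var}Y\cdot\mathbb P(E)}\le\bar h\Big(\frac1b+\frac2{\sqrt b}\Big).$$

**Step 2: later growth requires claims with large $\ell_t$.**

Let $\chi_t=\min\{1,K/\ell_t\}$ if the tagged FHV claims in slot $t$, and $\chi_t=1$ otherwise. With $i$ fixed, put
$$Z_t=\mathbb E[\ell_t\chi_t\mid\mathcal F_t,\xi_t],$$
which is positive $\mathbb P^*$-almost surely. All products below run over $\tau\le t<n$.

Under $\mathbb P$, the variables $\ell_t\chi_t$ and $M_{t+1}^{-i}$ are independent given $\mathcal F_t$ and $\xi_t$. Hence
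$$\mathbb E^*[M_{t+1}^{-i}\chi_t/Z_t\mid i,\mathcal F_t]\le M_t^{-i}.$$
Iterating and using Markov's inequality, with $\mathbb P^*$-probability at least $1-1/b$,
$$M_n^{-i}\le b\,M_\tau^{-i}\prod_t(Z_t/\chi_t).\tag{8}$$

We next prove that
$$\mathbb E^*[Z_t\mid i,\mathcal F_t]\le1+24\hat\theta^2Kd_t.\tag{9}$$
Condition on $\mathcal F_t$, fix $i$, and drop the index $t$. Put
$$\bar\ell=\mathbb E[\ell\mid\text{no claim}]\le\frac1{1-\hat\theta},\qquad\ell_\omega=\mathbb E[\min\{\ell,K\}\mid\text{move }a(s_i,\omega)].$$
Let $\epsilon=\mathbb E[\ell(1-\chi)]$. Then $\mathbb EZ=1-\epsilon$, and $\epsilon\le\hat\theta$ by Lemma 2(b). The left side of (9) equals
$$\mathbb E[\ell Z]=\mathbb EZ^2+\mathbb E[\ell(1-\chi)Z].$$

To bound the last term, note that $Z\le\bar\ell+\sum_cW_c$, where $W_c$ sums $v_{i\omega}\ell_\omega$ over the present offers of $c$. We have $W_c\le\hat\theta K$, and $\sum_c\mathbb EW_c\le\hat\theta$ by (4). Condition on the claimed offer and the next state. Among the other sources, later ones keep their laws. Earlier ones are conditioned on yielding no nomination, which multiplies each density by at most $1/(1-\hat\theta)$. The conditional mean of $Z$ is thus at most $\hat\theta K+(1+\hat\theta)/(1-\hat\theta)\le3/2$. Since $1-\chi$ vanishes without a claim,
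$$\mathbb E[\ell Z]\le(1-\epsilon)^2+\operatorname{Var}Z+\tfrac32\epsilon\le1+\operatorname{Var}Z.$$

Now $Z=\bar\ell+\mathbb E[D_i|\xi]$ for $\delta_{i\omega}=\ell_\omega-\bar\ell$. By (6) with $w=\hat\theta$, and Lemma 2(b),
$$\operatorname{Var}Z\le3\hat\theta^2\,\mathbb E(\min\{\ell,K\}-\bar\ell)^2.$$
As $\psi''\ge1/K$ on $(0,K]$ and $\psi$ increases beyond $1$, we have $(\min\{\ell,K\}-1)^2\le2K\psi(\ell)$. Lemma 2(b) and Pinsker's inequality give
$$|\bar\ell-1|\le\frac{\hat\theta}{1-\hat\theta}\mathbb E|\ell-1|\le\sqrt{2d}.$$
So $\operatorname{Var}Z\le3\hat\theta^2(4K+4)d$, which proves (9).

By (9), the product $\prod_tZ_t\exp(-24\hat\theta^2Kd_t)$ has $\mathbb P^*$-mean at most $1$. By (7), the sum $24\hat\theta^2K\sum_{\tau\le t<n}d_t$ has mean $o(1)$. Thus $\prod_tZ_t\le b$ with probability $1-o(1)$. Together with Step 1 and (8), outside a negligible event,
$$L\le1+M_n^{-i}\le1+b^4\prod_t\chi_t^{-1}.$$
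Since $1+b^4K\le\Lambda$, outside this event $L>\Lambda$ forces $\prod_t\chi_t^{-1}\ge K$.

**Step 3: counting these claims.**

Define
$$\zeta(x)=\min\Big\{1,\frac{\max\{0,\ln(x/K)\}}{\ln K}\Big\}.$$
If $\prod_t\chi_t^{-1}\ge K$, then $\sum_{\tau\le t<n}\mathbf 1\{i\text{ claims in }t\}\zeta(\ell_t)\ge1$.

Under $\mathbb P^*$, the process $1/m_{i,t}$ is a supermartingale. So, with probability at least $1-1/b$, we have $m_{i,t}\ge1/(b\kappa)$ for all $\tau\le t<n$. Put $G_t=\mathbf 1\{m_{i,t}\ge1/(b\kappa)\}$. Apart from negligible events, $L>\Lambda$ now implies
$$X:=\sum_{t<n}G_t\,\mathbf 1\{i\text{ claims in }t\}\,\zeta(\ell_t)\ge1.$$

The quantity $m_{i,t+1}G_t\zeta(\ell_t)$ is a nonnegative function of $(s_{i,t},s_{i,t+1})$, the same for all $i$. Lemma 2(c) therefore gives
$$\mathbb E^*X\le\theta\,\mathbb E^*\sum_{t<n}G_t\zeta(\ell_t).$$
For $x>K$,
$$\ln x-1\ge(1+\zeta(x))\ln K-1\ge\zeta(x)(2\ln K-1).$$
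Hence $x\zeta(x)\le\psi(x)/(2\ln K-1)$ for all $x\ge0$, and $\mathbb E^*[\zeta(\ell_t)\mid i,\mathcal F_t]\le d_t/(2\ln K-1)$. Applying (7) with $\varepsilon=1/(b\kappa)$,
$$\mathbb P^*(X\ge1)\le\frac{\theta\ln(b\kappa)}{2\ln K-1}=\frac{2\eta b}{\ln\kappa}\cdot\frac{\ln\kappa+\ln b}{2b-14\ln b-1}=\eta+o(1).\qquad∎$$

## XI. Proof of Theorem 2

Both objectives are nonnegative, so we bound each on one outcome of the shared coin.

*Sensing.* When the FHVs follow $\bar\pi$ independently, $N_{g,t}$ is a sum of independent Bernoulli variables with total mean $x=x_{g,t}$. Throw each FHV counted by $N_{g,t}$ into one of $m$ bins uniformly at random. Counting nonempty bins gives
$$\mathbb E\min\{N_{g,t},m\}\ge m(1-e^{-x/m})\ge(1-1/e)\min\{x,m\}.$$
On $[0,N]$, the function $\bar f$ is a nonnegative combination of the functions $\min\{\cdot,m\}$ with $1\le m\le N$. This proves the sensing bound.

*Revenue.* Fix an offer $\omega$, and put $V=\sum_iv_{i\omega}$ and $y=\sum_sy_{s\omega}\le1$. Condition on $\mathcal F_t$ and on the view of $\omega$, which is independent of $\mathcal F_t$. FHV $i$ claims $\omega$ with probability at least $(1-\hat\theta)v_{i\omega}$. Two FHVs $i,i'$ both claim it with probability at most $v_{i\omega}v_{i'\omega}$. By Bonferroni's inequality, the order is served with probability at least
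$$(1-\hat\theta)V-V^2/2.\tag{10}$$
It suffices to show that (10) has mean at least $ry$, and then to sum with weights $\mu_\omega p_\omega$.

For (iii), take $\beta=1$ and $\theta=1/\Lambda=1/(2(\kappa+3))$. Then (10) is at least $(1-\theta)\theta L_\omega-\theta^2L_\omega^2$, whether or not $L_\omega\le\Lambda$. Lemma 3 gives $\mathbb EL_\omega^2\le y^2+(\kappa+1)y\le(\kappa+2)y$. The mean of (10) is therefore at least $\theta y(1-\theta(\kappa+3))=\theta y/2$.

For (i) and (ii), use the parameters of Lemma 4. Since $V\le\hat\theta\Lambda=o(1)$, expression (10) is at least $(1-o(1))V$. Let $A=\{s:\rho_{s\omega}<\beta\}$ and $y_A=\sum_{s\in A}y_{s\omega}$. Apply Lemma 4 with $h(s)=u_{s\omega}$ and $h'=h\mathbf 1_A$ to get
$$\sum_{s\in A}y_{s\omega}(1-\rho_{s\omega})\le\eta y_A+o(1)y.$$
By (5),
$$\frac{\mathbb EV}\theta=y-y_A+\frac1\beta\sum_{s\in A}y_{s\omega}\rho_{s\omega}\ge\Big(\min\Big\{1,\frac{1-\eta}\beta\Big\}-o(1)\Big)y.$$
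Taking $\beta=1$ and $\eta=\frac12$ gives (ii). Taking $\beta=1-\eta$ gives $r=(2\eta-o(1))\ln\ln\kappa/\ln\kappa$ for each fixed $\eta<1$. Letting $\eta\to1$ slowly enough gives (i). ∎

## XII. Proof of Theorem 3

For $T\ge3$, set $d=\lceil\ln T\rceil$, $D=d^3T^2$ and $n=D^T$. Take the largest $T$ with $(d+1)n\le\kappa$. Then $\ln\kappa=(2+o(1))T\ln T$, so
$$T=(\tfrac12+o(1))\ln\kappa/\ln\ln\kappa.$$

The grids are the words $x\in\{1,\dots,D\}^T$. Each is a zone and initially holds one FHV. In slot $t$, a move replaces the digit $x_t$ by any digit, possibly the same one. Prices are $1$ and sensing weights are $0$.

Each slot has a single source. It independently draws a uniform $d$-element set $H_t$ of *hot* digits and a uniform permutation $\sigma_t$ of the digits. Grid $x$ receives one order for each digit in $H_t\cup\{\sigma_t(x_t)\}$, and serving that order writes the digit in position $t$. A burst has at most $(d+1)n$ orders.

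A centralized platform sees all orders, so it can find a permutation $\sigma$ with $\sigma(v)\in H_t\cup\{\sigma_t(v)\}$ for every digit $v$. It applies $\sigma$ in position $t$. Every FHV serves an order, and every grid again holds one FHV. The GMV is $nT$.

Now fix a delayed-sharing policy. Call $x$ *hot in slot $t$* if $x_{t'}\in H_{t'}$ for some $t'<t$, and *cold* otherwise. An FHV that reaches a hot grid stays in hot grids. At most $(t-1)dn/D$ grids are hot in slot $t$, each with at most $d+1$ orders. The total revenue from hot grids is therefore at most
$$\frac{T^2d(d+1)n}{2D}\le\frac nd.$$

If a zone sees $d$ orders, all their digits are hot. If it sees $d+1$, then by symmetry each is equally likely to be the one that is not hot, even given the past. So an FHV that serves from a cold grid enters a hot one with conditional probability at least $d/(d+1)$. This can happen only once, so each FHV serves at most $1+1/d$ orders from cold grids in expectation. The expected GMV is at most $n(1+2/d)$, and the ratio is at least $(1-o(1))T$.

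For the second statement, let $H_t$ be one uniform digit, and give each grid only the order for that digit. Under any centralized policy, each FHV serves at most one order from a cold grid. Hot grids contribute at most $T^2n/(2D)\le n/d$. On the other hand, $\lambda_s=1$, $x_{sa}=1/D$, and $y_{s\omega}=1$ for every offer of grid $s$ satisfy (1)–(3), with $R=nT$. ∎

## XIII. Proof of Theorem 4

Let $p=8\ln N/N\le\frac12$. There are $N+1$ rounds of two slots. Each round has $N$ new *origin* grids and $N$ new *hub* grids, and each grid is a zone whose orders can be served only from that grid. Initially each origin of the first round holds one FHV.

In the first slot of a round, each origin has one certain order, to its own hub. In the second slot, except in the last round, each hub has an order to each origin of the next round independently with probability $p$. Only the orders of the last round are paid, at price $1$. An FHV that misses a slot is stranded in a grid with no later demand.

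By Hall's theorem, one round's random bipartite graph lacks a perfect matching with probability at most
$$2\sum_{1\le a\le(N+1)/2}\binom Na\binom N{a-1}e^{-paN/2}=O(N^{-3}).$$
A centralized platform that follows these matchings earns $(1-o(1))N$.

Under a delayed-sharing policy, each hub holds at most one FHV. Given the past and all random bits, different hubs choose independently, and each chooses a given origin with probability at most $p$. We use $1-q\ge e^{-q/(1-p)}$ for $0\le q\le p$, together with Jensen's inequality. The expected fraction $x_r$ of hubs reached in round $r$ then satisfies $x_{r+1}\le x_r$ and
$$x_{r+1}\le1-e^{-x_r/(1-p)}\le x_r-x_r^2/3+2px_r.$$
While $x_r\ge12p$, this gives $x_{r+1}\le x_r-x_r^2/6$, so $1/x_r$ grows by at least $1/6$ per round. Hence $x_{N+1}\le12p$, and the expected GMV is at most $96\ln N$. ∎
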